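# A Short Proof of a Corrected Excess Risk Bound for Integrative Learning of Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An individualized treatment rule learned from one trial may be improved by borrowing a rule from a second trial that shares a treatment arm. Bian, Zeng, Yang, Williams and Wang (2026) proposed such an estimator, IntLF, and bounded its excess risk by the minimum of two quantities. This paper derives both bounds from one short lemma, in which the estimator is perturbed by a Gaussian process. The proof needs no covering numbers, symmetrization or maximal inequalities, and it gives a smaller estimation error. The statement, however, needs a correction. Counterexamples show that the first bound requires a bias term when the external rule is suboptimal, and that a geometric noise condition alone does not imply it. Under explicit conditions, I prove the first bound with this term added and the second in its original form. When the external rule is optimal or the borrowing is sufficiently weak, the original inequality follows.

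## 1 Introduction

Patients with the same diagnosis often respond differently to a drug, and an individualized treatment rule (ITR) uses their characteristics to choose among treatments. Outcome weighted learning estimates such a rule by weighted classification (Zhao et al., 2012; Liu et al., 2018). Because a single trial is often too small for this task, Gao et al. (2024) and Bian et al. (2026) added penalties for disagreeing with an external rule. Theorem 1 of Bian et al. gives two bounds on the excess risk of their IntLF estimator. The first, $\mathcal B_1$, balances estimation against approximation. The second, $\mathcal B_2$, shows that heavy borrowing performs about as well as the external rule.

Results of this kind usually follow Steinwart and Scovel (2007), who combined entropy estimates for Gaussian kernels with empirical process inequalities. That route puts a power of the bandwidth parameter in the estimation error. Such a power appears in $\mathcal B_1$ and in Lemma 3.1 of Gao et al. (2024). For a single study, Wang (2026, Theorem 3.2) obtained an estimation error of order $1/(n\lambda)$ from strong convexity and concentration, and stability arguments give the same order (Bousquet and Elisseeff, 2002). Those two results treat neither an unpenalized intercept nor $\mathcal B_2$.

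In this paper, both bounds come from shifting a Gaussian measure and applying Jensen's inequality. This device is not mine. It is the PAC-Bayes argument that Langford and Shawe-Taylor (2002) and McAllester (2003) used for margin bounds, in the exponential form of Catoni (2007). The passage from surrogate risk to classification risk adapts Zhang (2004) and Bartlett et al. (2006), and approximation by Gaussian smoothing is taken from Steinwart and Scovel (2007). The contribution is the reduction of both bounds to this device, together with the bias term and the counterexamples.

The result falls short of the printed theorem in two respects. First, $\mathcal B_1$ carries an additional bias term, which Section 4 shows to be unavoidable. Second, Conditions (C1)–(C6) and the original proof are in Web Appendices that are absent from the arXiv version, and I have not seen them. I therefore state my own conditions and cannot certify that they follow from (C1)–(C6). In particular, I assume some regularity of the population minimizer for $\mathcal B_1$, and a ridge parameter of order at least $(\log n)/n$ for $\mathcal B_2$.

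Section 2 defines the estimator and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 is a discussion. The conditions are in Appendix A and the proofs are in Appendix B.

## 2 Methods

### 2.1 Notation and Objective

Let $j$ be the target study and $j'$ the external one. Write $n,n',\lambda,\sigma,\kappa,\kappa'$ for $n_j,n_{j'},\lambda_j,\sigma_j,\kappa_j,\kappa_{j'}$. The covariates $X$ and $X'$ of the two studies have laws $P$ and $P'$ on $\mathbb R^p$. The external rule $f^\circ=f_{j'}$ is fixed and takes the values $\pm1$.

As in Section 3 of Bian et al., the outcome has been centered, and the signs of outcome and treatment have been flipped wherever the centered outcome is negative. A target subject then contributes $(X,T,W)$, where $T\in\{-1,1\}$ and $W=R_j/\pi_j\in[0,M]$. Under the usual causal conditions, the treatment contrast is $f^*(x)=\mathbb E(WT\mid X=x)$. With $\operatorname{sign}0=1$, the risk is $\mathcal R(f)=\mathbb E[W\mathbf 1\{T\ne\operatorname{sign}f(X)\}]$. The objective is to bound the excess risk

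$$
\mathcal E(f)=\mathcal R(f)-\mathcal R(f^*)=\int|f^*|\,\mathbf 1\{\operatorname{sign}f\neq\operatorname{sign}f^*\}\,dP. \tag{1}
$$

### 2.2 Integrative Learning

Let $H_\sigma$ be the reproducing kernel Hilbert space of $\exp(-\sigma^2|x-x'|^2)$. Bian et al. write $\sigma$ in the exponent. I follow Gao et al. in writing $\sigma^2$, which is the convention that produces the term $\lambda\sigma^p$ below. The class $\mathcal H$ consists of the functions $f=\beta+h$ with $\beta\in\mathbb R$ and $h\in H_\sigma$, and $\|f\|$ denotes $\|h\|_{H_\sigma}$. Theorem 1 and its proof also hold with $\beta$ fixed at zero.

Let $\bar u$ denote $u$ clipped to $[-1,1]$. The Huberized hinge loss $\phi(u)$ equals $0$ for $u\ge1$, $(1-u)^2/4$ for $|u|\le 1$, and $-u$ for $u\le-1$. Thus

$$
\phi'(u)=(\bar u-1)/2,\qquad \phi(\bar u)\le\phi(u). \tag{2}
$$

The IntLF estimator $\hat f$ is a measurable minimizer over $\mathcal H$ of $L_n(f)+\lambda\|f\|^2$, where

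$$
L_n(f)=\frac1n\sum_{i=1}^n\big[w_i^+\phi\{f(X_i)\}+w_i^-\phi\{-f(X_i)\}\big]+\frac{\kappa'}{n'}\sum_{i=1}^{n'}\phi\{f^\circ(X_i')f(X_i')\}. \tag{3}
$$

Bian et al. use two choices of weights. The augmented loss in their Section 3 has $w^\pm=W\mathbf 1\{T=\pm1\}+\kappa\mathbf 1\{f^\circ(X)=\pm1\}$. Their pseudo-outcome algorithm, with the centering function known, has $w^\pm=\max[0,\pm\{WT+\kappa f^\circ(X)\}]$. Both are covered here, because the proof uses only

$$
w^\pm\ge0,\qquad w^+-w^-=WT+\kappa f^\circ(X),\qquad w^++w^-\le W+\kappa. \tag{4}
$$

To describe $L(f)=\mathbb EL_n(f)$, put $\nu=P+P'$ and $\rho=dP/d\nu$. The local borrowing weight is $c=\kappa\rho+\kappa'(1-\rho)$. The total weight is $b=\rho\,\mathbb E(w^++w^-\mid X=\cdot)+\kappa'(1-\rho)$. By (4), $b\le M\rho+c$ and

$$
L(f)=\int b\Big\{\frac{1+m}2\phi(f)+\frac{1-m}2\phi(-f)\Big\}d\nu,\qquad m=\frac{\rho f^*+cf^\circ}{b}\in[-1,1], \tag{5}
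$$

with $m$ arbitrary where $b=0$. The function $m$ minimizes $L$.

## 3 Theoretical Results

Assuming their conditions and $f^\circ\in\mathcal H$, Bian et al. state that

$$
\mathcal E(\hat f)\le\min\{\mathcal B_1,\mathcal B_2\}, \tag{6}
$$

where, with $\gamma>0$ and $q=\min(q_j,q_{j'})$,

$$
\begin{aligned}
\mathcal B_1^2&=O_p\big\{(1+\kappa+\kappa')\sigma^{\gamma p/4}(n\lambda)^{-1/2}+\lambda\sigma^p+(1+\kappa+\kappa')\sigma^{-qp}\big\},\\
\mathcal B_2&=O_p\big\{\mathcal E(f^\circ)+\kappa^{-1}+n^{-1/2}\big\}.
\end{aligned}
$$

By (5), borrowing can give $m$ the sign opposite to that of $f^*$. To account for this, define

$$
S=\{f^\circ f^*<0,\ \rho|f^*|<2c\},\qquad \Delta=\int_S|f^*|\,dP\le\min\{\mathcal E(f^\circ),\,2(\kappa+\kappa')\}. \tag{7}
$$

The inequality follows from (1) and $\int c\,d\nu=\kappa+\kappa'$.

Put $K=M+\kappa+\kappa'$ and $n_*=\min(n,n')$. The hypothesis $f^\circ\in\mathcal H$ means that some element of $\mathcal H$ equals $f^\circ$ $\nu$-almost everywhere, and $A$ denotes its norm. Below, $C$ depends only on $M$, $p$ and the constant $C_0$ of Appendix A.

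**Theorem 1.** *Let $n\ge2$ and assume Condition (A1) in Appendix A.*

*(a) Under (A2),*

$$
\mathbb E\{\mathcal E(\hat f)-\Delta\}_+^2\le C\Big\{\frac{K^2}{n_*\lambda}+\lambda\sigma^p+K\sigma^{-qp}\Big\}.
$$

*(b) If $f^\circ\in\mathcal H$ and $\kappa>0$, then*

$$
\mathbb E|\mathcal R(\hat f)-\mathcal R(f^\circ)|\le C\Big\{\frac1{\kappa^2}+\frac{\lambda A^2}\kappa+\Big(1+A^2+\frac1{\kappa\lambda}\Big)\frac{\log n}n\Big\}.
$$

*(c) Under (A2)–(A4) and $f^\circ\in\mathcal H$, for every $\gamma\ge0$,*

$$
\mathcal E(\hat f)\le\min\{\Delta+\mathcal B_1,\ \mathcal B_2\}.
$$

By (7), part (c) gives (6) exactly when the external rule is optimal, and also when $\kappa+\kappa'$ is at most of the order of $\mathcal B_1$. These correspond to the two situations that Bian et al. discuss after their corollary. Part (a) has a smaller estimation term than $\mathcal B_1$, which improves the optimized rate.

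**Corollary 1.** *Under (A1)–(A3), the choices $\sigma^p=n^{1/(2q+1)}$ and $\lambda=Kn^{-(q+1)/(2q+1)}$ give*

$$
\mathcal E(\hat f)\le\Delta+O_p\big(K^{1/2}n^{-q/(4q+2)}\big).
$$

*Under (A1) and (A4), if $f^\circ\in\mathcal H$, $P(f^\circ f^*<0)=0$ and $\kappa^{-1}=O(n^{-1/2})$, then $\mathcal E(\hat f)=O_p(n^{-1/2})$.*

For comparison, the exponent of $n$ in the first rate of Bian et al. is $-q/(6q+2+\gamma)$.

## 4 Counterexamples

### 4.1 The Bias Term Is Needed

Take any distribution satisfying (A1), with $f^\circ\in\mathcal H$ for some bandwidth parameter. Formula (8) in Appendix B shows that $f^\circ$ stays in $\mathcal H$ as $\sigma$ grows, with $A^2=O(\sigma^p)$. Choose $\lambda=n^{-1/2}$, $\sigma=\log n$, $\kappa=\log\log n$ and $\kappa'=0$.

Then $\mathcal B_1=o_p(1)$ for all $q,\gamma>0$, while Theorem 1(b) gives $\mathcal E(\hat f)\to\mathcal E(f^\circ)$ in probability. So (6) fails for this tuning whenever $f^\circ$ is suboptimal, whatever else is assumed about the distribution.

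Requiring $\kappa\to0$ does not repair it. Let $P=P'$ be uniform on $[0,1]$, with $W=1$, $f^*(x)=x$ and $f^\circ=-1$. Take $n'=n$, $\kappa=1/\log n$, $\kappa'=0$, $\sigma=\kappa^{-5}$ and $\lambda=n^{-1/2}$. Here $m=(x-\kappa)/(2b)$, where $2b$ equals $1+\kappa$ or $1-\kappa x$ according to the choice of weights. For $\kappa\le1/2$ these functions are uniformly Lipschitz, so (A2) holds with $q=2$.

The right side of (11) in Appendix B is then $O(\kappa^{10})$. On $[0,\kappa/2]$, we have $m<0$ and $2bm^2\ge\kappa^2/6$. Hence $\hat f<0$ on this interval outside a set of length $O_p(\kappa^8)$, and

$$
\mathcal E(\hat f)\ge\kappa^2/8-O_p(\kappa^8).
$$

In contrast, $\mathcal B_1=O_p(\kappa^{5/2})$ for every $q\ge1$ and every $\gamma$. Since $\Delta=2\kappa^2$, the bias term has the correct order in this example.

### 4.2 A Geometric Noise Condition Is Not Enough

A geometric noise condition limits the mass near the decision boundary. In the next example there is neither a boundary nor any borrowing, and (6) still fails. It uses the familiar fact that a convex linear fit can misclassify separable points (see Long and Servedio, 2010).

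For $l\ge1$, let $d_l=32^{-l}$. Let $P=P'$ put mass $\varepsilon_l=1/\{3l(l+1)\}$ at each of the points $1/l+rd_l$, $r=-1,0,1$. Let $f^*$ equal $0.05$, $0.05$ and $0.95$ at these points, respectively, and be positive elsewhere. Take $W=1$, $f^\circ=1$ and $\kappa=\kappa'=0$.

Then $\Delta=0$, and the geometric noise condition holds with every exponent, in particular $q=2$. Let $l\to\infty$ with $n=d_l^{-6}$, $\lambda=d_l^3$ and $\sigma=l^3$. For every $\gamma$, this gives $\mathcal B_1=O_p(l^{-3})$.

Comparison with $f=0$ gives $\lambda\|\hat f\|^2\le1/4$. By (2), stationarity of the objective in a direction $h\in H_\sigma$ therefore yields

$$
\Big|\frac1n\sum_i\big\{\overline{\hat f(X_i)}-T_i\big\}h(X_i)\Big|\le4\lambda\|\hat f\|\|h\|\le2\lambda^{1/2}\|h\|.
$$

Apply this to $h_0(x)=\exp\{-\sigma^2(x-1/l)^2\}$ and $h_1(x)=(x-1/l)h_0(x)/d_l$. Their norms are $1$ and $1/(\sqrt2\sigma d_l)$, so the right side is $o(\varepsilon_l)$.

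On cluster $l$, $h_0=1+o(1)$ and $h_1=r+o(1)$. Every other atom is at distance at least $1/(4l^2)$ from $1/l$, so there both functions are at most $2d_l^{-1}e^{-l^2/16}=o(\varepsilon_l)$ in absolute value. Put $y_r=\hat f(1/l+rd_l)$. Since $n\varepsilon_l\to\infty$, dividing by $\varepsilon_l$ and applying the law of large numbers gives

$$
\bar y_{-1}+\bar y_0+\bar y_1=1.05+o_p(1),\qquad \bar y_1-\bar y_{-1}=0.9+o_p(1).
$$

The reproducing property gives

$$
|y_1-2y_0+y_{-1}|\le\|\hat f\|\big(6-8e^{-\sigma^2d_l^2}+2e^{-4\sigma^2d_l^2}\big)^{1/2}=O(\lambda^{-1/2}\sigma^2d_l^2)=o(1).
$$

If $y_{-1}\ge0$, then $y_1\ge0.9-o_p(1)$ and $y_0\ge0.45-o_p(1)$. The sum of the clipped values would then be at least $1.35-o_p(1)$, contrary to the first relation. Thus, with probability tending to one, $y_{-1}<0$ and $\mathcal E(\hat f)\ge0.05\varepsilon_l$. This is of order $l^{-2}$, which contradicts (6).

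## 5 Discussion

Both bounds follow from one lemma, applied once to the clipped surrogate loss and once to disagreement with the external rule. The lemma uses the kernel only through its value on the diagonal, which is why the bandwidth does not enter the estimation error.

Section 4 shows that a bias term, and some condition beyond geometric noise, are needed for $\mathcal B_1$. I do not know whether the lower bound on $\lambda$ in (A4) can be removed for $\mathcal B_2$. The analysis treats the external rule, the centering function and the tuning parameters as nonrandom, so it does not cover cross-validation.

## Appendix A: Conditions

**(A1)** The two samples are independent, and each is i.i.d. Ignorability, consistency and positivity hold, so that $f^*(x)=\mathbb E(WT\mid X=x)$. Moreover, $0\le W\le M$ for a constant $M\ge1$.

**(A2)** The function $m$ has a version on $\mathbb R^p$ with $|m|\le1$ and $\int m^2dx\le C_0$ such that, for an independent $Z\sim N(0,I_p)$ and all $0<t\le1$,

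$$
\mathbb E\{m(X+tZ)-m(X)\}^2\le C_0t^{q_jp},\qquad \mathbb E\{m(X'+tZ)-m(X')\}^2\le C_0t^{q_{j'}p}.
$$

The positive constants $C_0,q_j,q_{j'}$ are the same for all $\kappa,\kappa'$ considered.

**(A3)** $n=O(n')$.

**(A4)** $\log n=O(n\lambda)$, $\lambda A^2=O(1)$ and $A^2\log n=O(n^{1/2})$.

The last two parts of (A4) hold whenever $\lambda$ and $A$ are bounded.

Condition (A2) asks of $m$ what a geometric noise condition provides for $\operatorname{sign}m$. To see this, let $\omega(x)$ be the distance from $x$ to the set where $\operatorname{sign}m$ differs from $\operatorname{sign}m(x)$. In the form used by Gao et al. (2024), the geometric condition reads $\mathbb E\exp\{-\omega(X)^2/t\}=O(t^{q_jp/2})$. Since $\Pr(t|Z|\ge\omega)\le2^{p/2}\exp\{-\omega^2/(4t^2)\}$, it implies the first inequality of (A2) with $\operatorname{sign}m$ in place of $m$. Thus (A2) allows jumps. For bounded covariates, it also holds with exponent $2\alpha/p$ when $m$ is uniformly Hölder of order $\alpha\le1$.

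## Appendix B: Proofs

Three standard facts are used.

1. The functions $\psi_\alpha(x)=\{(2\sigma^2)^{|\alpha|}/\alpha!\}^{1/2}x^\alpha e^{-\sigma^2|x|^2}$, indexed by multi-indices $\alpha$, form an orthonormal basis of $H_\sigma$ (Steinwart et al., 2006). They satisfy $\sum_\alpha\psi_\alpha^2=1$, so $|h(x)|\le\|h\|$.

2. With $\mathcal F$ the unitary Fourier transform, $H_\sigma$ consists of the continuous $h\in L^2(\mathbb R^p)$ for which
$$
\|h\|^2=(\sigma^2/\pi)^{p/2}\int|\mathcal Fh(s)|^2e^{|s|^2/(4\sigma^2)}ds \tag{8}
$$
is finite (Wendland, 2005, Theorem 10.12).

3. If $\xi$ is a sequence of independent standard normal variables, $a\in\ell^2$, and $F\ge0$ is measurable, then $\mathbb EF(\xi)=\mathbb E\{F(\xi+a)e^{-\langle a,\xi\rangle-|a|^2/2}\}$. This is the Cameron–Martin formula.

### B.1 A Perturbation Lemma

Write $\hat f=\beta+h$. We may assume $|\beta|\le1+\|h\|$. Otherwise, reducing $|\beta|$ to $1+\|h\|$ keeps $|\hat f|\ge1$ everywhere, leaves the rule unchanged and does not increase the objective. The coefficient sequence $\theta$ of $\hat f$ in the system $\{1,\psi_\alpha\}$ then satisfies $|\theta|^2\le3\|\hat f\|^2+2$.

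Let $G=\xi_*+\sum_\alpha\xi_\alpha\psi_\alpha$, where the coefficients are independent standard normal variables, independent of the data. The series converges locally uniformly almost surely, because the suprema of the $|\psi_\alpha|$ on any bounded set are summable. For every $x$, $G(x)\sim N(0,2)$. Write $\mathbb E_G$ for expectation over $G$ alone.

**Lemma 1.** *Let $U(g)$ be a bounded measurable function of the data and of a continuous function $g$. Suppose that $\mathbb Ee^{U(g)}\le1$ for every fixed $g$. Then, for every $\tau>0$,*

$$
\mathbb E\,U(\hat f+\tau G)\le\frac{3\mathbb E\|\hat f\|^2+2}{2\tau^2}.
$$

*Proof.* Given the data, Fact 3 with $a=\theta/\tau$ and Jensen's inequality give

$$
\log\mathbb E_Ge^{U(\tau G)}=\log\mathbb E_Ge^{U(\hat f+\tau G)-\langle a,\xi\rangle-|a|^2/2}\ge\mathbb E_GU(\hat f+\tau G)-\frac{|\theta|^2}{2\tau^2}.
$$

By Jensen's inequality and Fubini's theorem, the left side has expectation at most $\log\mathbb Ee^{U(\tau G)}\le0$. ∎

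### B.2 Proof of Theorem 1(a)

Since $\mathcal E\le M$, the claim is trivial for $\sigma<1$, so let $\sigma\ge1$. By (2), the expression in braces in (5) has derivative $(\bar f-m)/2$ with respect to the value of $f$. Integrating from $m$ gives, for every $g$,

$$
D(g):=L(\bar g)-L(m)=\frac14\int b(\bar g-m)^2d\nu,\qquad L(g)-L(m)\le\frac14\int b(g-m)^2d\nu. \tag{9}
$$

*Estimation.* Let $\eta=n_*/(8K)$. For fixed $g$, the variable $\eta\{L_n(\bar g)-L_n(m)\}$ is a sum of $n+n'$ independent terms $Y_i$, one for each subject. The loss $\phi$ is 1-Lipschitz and each subject has total weight at most $K$. Hence $|Y_i|\le1/4$ and

$$
\sum_i\mathbb EY_i=\eta D(g),\qquad\sum_i\mathbb EY_i^2\le\frac{\eta^2K}{n_*}\int b(\bar g-m)^2d\nu=\frac{\eta D(g)}2.
$$

Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{-Y_i}\le\exp(-\mathbb EY_i+\mathbb EY_i^2)$. Therefore Lemma 1 applies to

$$
U(g)=\eta\{D(g)/2-L_n(\bar g)+L_n(m)\}.
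$$

Take $\tau^2=3/(2\eta\lambda)=12K/(n_*\lambda)$. Clipping does not increase $L_n$, so the lemma gives

$$
\tfrac12\mathbb ED(\hat f+\tau G)\le\mathbb EL_n(\hat f+\tau G)-L(m)+\lambda\mathbb E\|\hat f\|^2+\lambda.
$$

Because $\phi'$ is $\frac12$-Lipschitz and $G(x)\sim N(0,2)$, we have $\mathbb E_GL_n(\hat f+\tau G)\le L_n(\hat f)+K\tau^2/2$. The definition of $\hat f$ now yields, for every fixed $g\in\mathcal H$,

$$
\tfrac12\mathbb ED(\hat f+\tau G)\le\frac{6K^2}{n_*\lambda}+\lambda+\lambda\|g\|^2+L(g)-L(m). \tag{10}
$$

*Approximation.* Take $g(x)=\mathbb E\,m\{x+Z/(2\sigma)\}$. Then $\mathcal Fg(s)=\mathcal Fm(s)e^{-|s|^2/(8\sigma^2)}$, so (8) gives $\|g\|^2\le C_0\sigma^p$. Also $b\,d\nu\le(M+\kappa)dP+\kappa'dP'$, so (9), Jensen's inequality and (A2) give $L(g)-L(m)\le C_0K\sigma^{-qp}$. This is the only use of (A2).

*Return to the treatment rule.* If $\hat f(x)m(x)\le0$, then by symmetry $\{\hat f(x)+\tau G(x)\}m(x)\le0$ with probability at least $1/2$. On that event, the clipped value differs from $m(x)$ by at least $|m(x)|$. Combining this with (9), (10) and the approximation step gives

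$$
\mathbb E\int bm^2\,\mathbf 1\{\hat fm\le0\}\,d\nu\le8\,\mathbb ED(\hat f+\tau G)\le C\Big\{\frac{K^2}{n_*\lambda}+\lambda\sigma^p+K\sigma^{-qp}\Big\}. \tag{11}
$$

Consider a point outside $S$ at which $v=\rho|f^*|>0$. There $bm\operatorname{sign}f^*$ equals either $v+c$, or $v-c$ with $v\ge2c$. In both cases it is at least $(v+c)/3$. So $m$ and $f^*$ have the same sign and, because $v\le M\rho$,

$$
bm^2\ge\frac{(v+c)^2}{9(M\rho+c)}\ge\frac{v^2}{9M\rho}=\frac{\rho f^{*2}}{9M}.
$$

By (1) and the Cauchy–Schwarz inequality,

$$
\{\mathcal E(\hat f)-\Delta\}_+^2\le\int_{\mathbb R^p\setminus S}f^{*2}\,\mathbf 1\{\hat ff^*\le0\}\,dP\le9M\int bm^2\,\mathbf 1\{\hat fm\le0\}\,d\nu.
$$

Taking expectations and applying (11) completes the proof. ∎

### B.3 Proof of Theorem 1(b)

The left side is at most $M$, so we may assume $\kappa\ge2M$. Put $z_i=f^\circ(X_i)\hat f(X_i)$. By (4), the loss of target subject $i$ is $u_i\phi(z_i)+v_i\phi(-z_i)$, where $u_i\ge\kappa-M\ge\kappa/2$ and $0\le v_i\le M$. At $f^\circ$ this loss equals $v_i$, and the second sum in (3) vanishes.

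Checking the three pieces of $\phi$ shows that $1-\phi(-z)\le2\phi(z)^{1/2}$. Hence

$$
v_i\{1-\phi(-z_i)\}\le2M\phi(z_i)^{1/2}\le\frac\kappa4\phi(z_i)+\frac{4M^2}\kappa.
$$

Comparing the objective at $\hat f$ with its value at $f^\circ$ therefore gives

$$
\lambda\|\hat f\|^2+\frac\kappa{4n}\sum_i\phi(z_i)\le\Gamma:=\lambda A^2+\frac{4M^2}\kappa. \tag{12}
$$

Let $Q(g)=P(f^\circ g\le0)$, and let $Q_n(g)$ be the corresponding proportion in the target sample. For fixed $g$,

$$
\mathbb Ee^{-nQ_n(g)}=\{1-(1-e^{-1})Q(g)\}^n\le e^{-nQ(g)/2}.
$$

So Lemma 1 applies to $U=n(Q/2-Q_n)$.

Take $\tau^2=1/(16\log n)$, so that $\Pr\{\tau G(x)\ge1/2\}\le1/n$. Since $\mathbf 1\{z<1/2\}\le16\phi(z)$, (12) gives $\mathbb E_GQ_n(\hat f+\tau G)\le64\Gamma/\kappa+1/n$. By symmetry, $\mathbb E_GQ(\hat f+\tau G)\ge Q(\hat f)/2$. The lemma and (12) now yield

$$
\frac14\mathbb EQ(\hat f)\le\frac{64\Gamma}\kappa+\frac1n+8\Big(\frac{3\Gamma}\lambda+2\Big)\frac{\log n}n.
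$$

Finally, $|\mathcal R(\hat f)-\mathcal R(f^\circ)|\le MQ(\hat f)$. ∎

### B.4 Proofs of Theorem 1(c) and Corollary 1

The left side of (a) is at most $M^2$, and $\min(1,x^2)\le x$ for $x\ge0$. Under (A3), the term $K^2/(n_*\lambda)$ may therefore be replaced by a constant multiple of $K(n\lambda)^{-1/2}$. For $\sigma\ge1$ we have $\sigma^{\gamma p/4}\ge1$, and for $\sigma<1$ the bound $\mathcal B_1$ is trivial.

The left side of (b) is at most $M$, so $\kappa^{-2}$ may likewise be replaced by $\kappa^{-1}$. Under (A4), the resulting bound is $O(\kappa^{-1}+n^{-1/2})$. Markov's inequality, applied to both bounds, gives (c).

With the tuning in Corollary 1, each of the three terms in (a) is $O(Kn^{-q/(2q+1)})$, which proves its first assertion. The second follows from the bound just derived from (b), because $\mathcal E(f^\circ)=0$. ∎
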